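\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
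\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Sharp oracle inequalities for aggregating\\ relative risk estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CARE procedure of Underwood et al.\ upgrades existing survival models
by combining them with kernel estimators fitted to new data. Its
$L_2$-error is within a constant factor of that of the best convex
combination, up to a nearly parametric remainder. We show that a different
validation step reduces this factor to exactly one, with no loss in the
order of the remainder. For CARE itself, the factor can be arbitrarily large.
Our method reweights the risk sets and recovers linear functionals of the
log relative risk as the values of variational problems. It needs no model
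for the censoring or the baseline hazard. Given a bound on the log relative
risk, the guarantee holds at every confidence level, without spectral
conditions on the kernel, and also when the kernel model is misspecified.
The kernel enters the remainder only at second order, and the price of a
large library of external models is logarithmic for sparse combinations.
We complement these results with minimax lower bounds.
\end{abstract}

\section{Introduction}

A clinical risk model often remains in use long after its training data
have ceased to be accessible. An analyst with a new cohort, perhaps with
further covariates, can then evaluate the published models but cannot refit
them, and must decide how much weight they deserve. \citet{care} study this
problem under proportional hazards. Their method, CARE, fits a kernel
estimator for each regularisation parameter in a grid $\Gamma$, forms convex
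combinations with external estimators indexed by $\cM$, and selects one
combination by its partial likelihood on $n$ validation points.

Let $f_0$ be the log relative risk and let $\cE$ be the smallest squared
$L_2$-error among these combinations. The main theorem of
\citet[Theorem~10]{care} states that, with probability at least $1-e^{-s^2}$,
\begin{equation}\label{eq:old}
  \|\check f_{\mathrm{CARE}}-f_0\|_{L_2}^2
  \le C_0\,\cE+C_0\,\frac{s^2+|\cM|+\log n}{n}.
\end{equation}
It assumes that $f_0$ lies in the reproducing kernel Hilbert space (RKHS)
$\cH$, and that the endpoints $\gamma^-\le\gamma^+$ of $\Gamma$ satisfy
\begin{equation}\label{eq:side}
  \gamma^+H_{\infty,\gamma^+}\le\frac1{C_0},\qquad
  H_{\infty,\gamma^-}\sqrt{\frac{\log n}{n}}\le\frac1{C_0},\qquad
  1\le s\le\frac{\sqrt n}{C_0H_{\infty,\gamma^-}},
\end{equation}
where $H_{\infty,\gamma}$ is a maximal leverage. The factor $C_0$ in front of
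$\cE$ matters. The gain from combining models of similar accuracy is typically
itself a constant factor, so \eqref{eq:old} does not ensure that the
upgraded model is as good as the one it replaces, even asymptotically.

In this paper we construct an aggregate $\hat f$ that, under the same
hypotheses, satisfies
\begin{equation}\label{eq:new}
  \|\hat f-f_0\|_{L_2}^2\le \cE+C_0\,\frac{s^2+|\cM|+\log n}{n}.
\end{equation}
An oracle inequality with leading constant one is called \emph{sharp}. The
obstacle to sharpness is that the partial likelihood weights each part of
the covariate space by the number of events seen there. Undoing this
weighting seems to call for the conditional law of the censoring time, which
is an arbitrary function of the covariates and cannot be estimated at any
rate. Moreover, the data are linear in $e^{f_0}$, whereas the loss concerns $f_0$.

After fixing the model in Section~\ref{sec:setup}, we describe our procedure
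in Section~\ref{sec:method}. It turns the validation sample into
pseudo-responses that are accurate in the directions separating the
candidates, and then aggregates under squared loss.
Section~\ref{sec:theory} contains the theory. Theorem~\ref{thm:main} is an
oracle inequality with leading constant one for general candidates and any
bounded $f_0$; its remainder contains an approximation error and the
\emph{square} of a kernel estimation risk. Theorem~\ref{thm:care} deduces
\eqref{eq:new}. Given a bound on $\|f_0\|_\infty$, it also removes
\eqref{eq:side}, recovers \eqref{eq:old} when $f_0\notin\cH$, and replaces
$|\cM|$ by $\varsigma\log(e|\cM|/\varsigma)$ for $\varsigma$-sparse
combinations. Proposition~\ref{prop:notsharp} shows that CARE itself does not
satisfy \eqref{eq:new}, and Theorem~\ref{thm:lower} gives lower bounds for
all estimators. Section~\ref{sec:comp} describes a variant that needs only
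convex optimisation. Our contribution is theoretical and we report no
experiments. All proofs are in the appendix.

Optimal rates of aggregation in regression are due to \citet{tsybakov}. Our
final step is the $Q$-aggregation of \citet{dai} and \citet{lecue}, and
comparing candidates through estimated linear functionals is an idea of
\citet{goldenshluger}. When the loss involves nuisance functions, as it does
under censoring, \citet{vdl} and \citet{lan} prove oracle inequalities
whose remainders contain the errors of nuisance estimators; that of
\citet{lan} is sharp. \citet{wang} selects among kernel ridge estimators
under covariate shift by means of undersmoothed pseudo-labels. That approach
avoids estimating a density ratio and is close to ours in spirit, but it
concerns responses that are linear in the target. Other recent ways of
transferring an external survival score are studied by \citet{wangs} and
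\citet{cao}.

We also draw on the literature on balancing weights, which replace inverse
probabilities without estimating them \citep{wong,hirshberg}. The closest
work is that of \citet{pham}, who balance risk sets over an RKHS in discrete
time and obtain an asymptotically efficient estimator of a counterfactual
survival probability. We need finite-sample bounds that hold simultaneously
over many functionals of the log relative risk and scale with their norms.
To handle the logarithm we use a variational representation, as
\citet{nguyen} did for divergences.

\section{Set-up and preliminary results}\label{sec:setup}

\subsection{Notation}

We write $[n]:=\{1,\ldots,n\}$ and take $n\ge2$. On $\R^n$,
$\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ are the Euclidean inner product and
norm, and $\one$ is the vector of ones. Products, exponentials, positive
parts and inequalities of vectors are taken coordinatewise. The letters $c,C$
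denote positive universal constants that may change between appearances.

\subsection{Data and candidate estimators}\label{sec:data}

We use the model of \citet{care}. The covariate $X$ has law $P_X$ on a
measurable space $\cX$, and $L_2:=L_2(P_X)$. The survival time $T_{\rm S}$ and
the censoring time $T_{\rm C}$ are independent given $X$. We observe $X$,
$T:=T_{\rm S}\wedge T_{\rm C}$ and $I:=\mathbbm 1\{T_{\rm C}<T_{\rm S}\}$. On
$[0,1]$, the conditional hazard of $T_{\rm S}$ is $\lambda_0(t)e^{f_0(x)}$,
where $f_0$ is bounded and $P_X(f_0)=0$. With $q(x,t):=\P(T\ge t\mid X=x)$,
we assume that
\[
  q_1:=\inf_{x\in\cX}q(x,1)>0,\qquad \Lambda:=\int_0^1\lambda_0(t)\dd t>0.
\]
None of $P_X$, $\lambda_0$, $q$, $q_1$ and $\Lambda$ is known.

The validation sample $(X_i,T_i,I_i)_{i\in[n]}$ consists of independent copies
of $(X,T,I)$. Put $\bX:=(X_i)_{i\in[n]}$, let $P_n$ be its empirical measure,
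and write $\bbf:=(f(X_i))_{i\in[n]}$ for a function $f$. Let
$N_i(t):=\mathbbm 1\{T_i\le t,I_i=0\}$, $R_i(t):=\mathbbm 1\{T_i\ge t\}$ and
$R(t):=(R_i(t))_{i\in[n]}$.

The candidates form a finite non-empty set $\cF$ of measurable functions.
They are built from data independent of the validation sample, so we treat
them as fixed. We are given $B\ge1$ with
\begin{equation}\label{eq:bound}
  \|f_0\|_\infty\le B,\qquad \max_{f\in\cF}\|f\|_\infty\le B.
\end{equation}
We suppose that $\cF$ lies in a union of $L$ linear spaces of dimension at most
$d\ge1$, and set
\[
  D:=d+\log L.
\]
One can always take $D=1+\log|\cF|$. Our procedure does not use $d$ or $L$.

\subsection{Kernels and leverage}

Let $k$ be a measurable kernel with $K:=\sup_xk(x,x)\in(0,\infty)$ and
separable RKHS $\cH$. For $\gamma>0$, let
$\|h\|_{\cH_\gamma}^2:=\|h\|_{L_2}^2+\gamma\|h\|_\cH^2$. The quantity in
\eqref{eq:side} is
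$H_{\infty,\gamma}=\sup_{h\ne0}\|h\|_\infty^2/\|h\|_{\cH_\gamma}^2$. With
$\bK:=(k(X_i,X_j))_{i,j\in[n]}$ and $\omega\ge0$, define
\[
  \bP_\gamma:=\bK(\bK+n\gamma\bI)^{-1},\qquad
  \hat H_\gamma:=n\max_{i\in[n]}(\bP_\gamma)_{ii},\qquad
  \hat r(\omega):=\inf_{\gamma>0}\Bigl(\gamma\omega^2+\frac{\hat H_\gamma}{n}\Bigr).
\]
Thus $\hat r(\omega)$ is the usual sum of squared bias and variance for a
function of RKHS norm $\omega$, with the variance measured by the largest
empirical leverage.

\begin{lemma}[Empirical leverage]\label{lem:leverage}
We always have $\hat H_\gamma\le K/\gamma$, and hence
$\hat r(\omega)^2\le4K\omega^2/n$. For each $\gamma>0$, we have
$\hat H_\gamma\le2H_{\infty,\gamma}$ with probability at least
$1-4n^2\exp(-cn/H_{\infty,\gamma})$.
\end{lemma}

\section{Methodology}\label{sec:method}

Our starting point is that, for $\mu\in\R^n$ and $v\ge0$,
\begin{equation}\label{eq:variational}
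  \ip v\mu=\min_{u\in\R^n}\ip{v}{e^{\mu-u}+u-\one}.
\end{equation}
The objective is affine in $e^\mu$, for which suitably weighted event
indicators can be substituted.

Put $b:=2B+1$, $a:=e^{2b}$ and $A:=4a^3A_0^2$, where $A_0$ is the universal
constant of Lemma~\ref{lem:uniform}. Let $\cU:=[-b,b]^n$ and
$v_0:=\one/\sqrt n$. Reading $0/0$ as $0$, define the directions
\[
  v_{f,f'}:=v_0+\frac{(\bbf-\bbf')_+}{\|\bbf-\bbf'\|_2},\qquad
  \cV:=\{v_{f,f'}:f,f'\in\cF\}.
\]
Note that $v_0\in\cV$, and that $v\ge v_0$ and $\|v\|_2\le2$ for all $v\in\cV$.
The complexity of $u\in\R^n$ is
\begin{equation}\label{eq:rho}
  \rho(u):=\inf\bigl\{\|u-\bbf-\bh-t\one\|_2+\sqrt n\,\hat r(\|h\|_\cH):
  f\in\cF\cup\{0\},\,h\in\cH,\,t\in\R\bigr\}.
\end{equation}
This function is $1$-Lipschitz, vanishes at zero and is unchanged by adding
multiples of $\one$. The minimisation problems below therefore have continuous
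objectives and compact domains, and we fix measurable choices of minimisers.

\subsection{Reweighting the risk sets}

For $l\in[\lceil\log_2n\rceil]$, let $\kappa_l:=2^{-l}$ be a guess at $q_1$. We
seek weights on the risk set that can stand in for $\kappa_l\one$ in
\eqref{eq:variational}. For $w\in[0,1]^n$, let $\Psi_l(w)$ be the smallest
$\beta$ such that
\begin{align}
  \ip{v}{w-\kappa_l\one}&\le\beta,\label{eq:bal1}\\
  \ip{v}{we^{\delta}-\kappa_l(\one+\delta)}
  &\ge\frac{\kappa_l\|\delta\|_2^2}{4a\sqrt n}
  -\frac{A}{\kappa_l}\{\rho(u)+\rho(u')\}-\beta\label{eq:bal2}
\end{align}
for all $v\in\cV$ and $u,u'\in\cU$, where $\delta:=u'-u$. As a supremum of affine
functions with bounded slopes, $\Psi_l$ is convex and Lipschitz. Let $w^l(t)$ be
the minimiser of $\Psi_l$ over $\{w:0\le w\le R(t)\}$ with least Euclidean
norm, and set $\beta_l:=\Psi_l(w^l(1))$. The weights depend only on $\bX$ and
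$R(t)$, so they are predictable. Since the risk sets decrease,
\begin{equation}\label{eq:monotone}
  \Psi_l(w^l(t))\le\beta_l\qquad\text{for all }t\in[0,1].
\end{equation}

\subsection{Pseudo-responses}

Let $\hat\Lambda:=\sum_i\int_0^1\{\sum_jR_j(t)\}^{-1}\dd N_i(t)$ be the
Nelson--Aalen estimator, replaced by $1$ if there are no events. It serves only
to fix the scale. Put $\hat\sigma:=1+e^b/\hat\Lambda$ and
$Y^l_i:=\hat\Lambda^{-1}\int_0^1w^l_i(t)\dd N_i(t)$. The empirical version of
\eqref{eq:variational} is
\begin{equation}\label{eq:psi}
  \hat\psi_l(v):=\min_{u\in\cU}\Bigl\{\ip{v}{Y^le^{-u}+\kappa_l(u-\one)}
  +\frac{2A\hat\sigma^2}{\kappa_l}\rho(u)\Bigr\}.
\end{equation}
We reconcile these values, in the spirit of \citet{lepski}, by the linear
program
\begin{equation}\label{eq:lp}
  \hat\mu\in\argmin_{u\in\cU}\ \max_{l}\max_{v\in\cV}\
  \kappa_l\bigl\{|\hat\psi_l(v)-\kappa_l\ip vu|-\beta_l\bigr\}.
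\end{equation}
The pseudo-responses are the centred values $y:=\hat\mu-\ip{v_0}{\hat\mu}v_0$.

\subsection{Model aggregation}

For a probability vector $\pi$ on $\cF$, let $f_\pi:=\sum_f\pi_ff$. Our estimator
is the $Q$-aggregate
\begin{equation}\label{eq:Q}
  \hat f:=f_{\hat\pi},\qquad
  \hat\pi\in\argmin_\pi\Bigl\{\frac12\|y-\bbf_\pi\|_2^2
  +\frac12\sum_{f\in\cF}\pi_f\|y-\bbf\|_2^2\Bigr\}.
\end{equation}
Apart from the data, its only inputs are $\cF$, $k$ and $B$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{A sharp oracle inequality}

\begin{theorem}[Leading constant one]\label{thm:main}
Assume \eqref{eq:bound}. There exists $C_0>0$, depending only on $B$, $\Lambda$
and $q_1$ and non-decreasing in $B$, with the following property. Fix
$f_1\in\cF\cup\{0\}$, $h\in\cH$ with $\|h\|_\infty\le2B$, and $s\ge1$. With
probability at least $1-e^{-s^2}$,
\[
  \|\hat f-f_0\|_{L_2}^2\le\min_{f\in\cF}\|f-f_0\|_{L_2}^2
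  +C_0\Bigl\{\frac{D+s^2}{n}+\|f_0-f_1-h\|_{L_2}^2+\hat r(\|h\|_\cH)^2\Bigr\}.
\]
\end{theorem}

The estimator does not depend on $f_1$, $h$ or $s$. If $f_0\in\cH$, we may take
$(f_1,h)=(0,f_0)$, and by Lemma~\ref{lem:leverage} the remainder is at most
$C_0(D+s^2+4K\|f_0\|_\cH^2)/n$. It is thus parametric for every bounded kernel,
however slowly the eigenvalues decay. The same is true if only the difference
between $f_0$ and some candidate lies in $\cH$. The last term can be much
smaller than $K\|h\|_\cH^2/n$, which makes the result useful well outside $\cH$.

\begin{example}[Sobolev kernel]
Let $P_X$ be uniform on $[0,1]$ and $k(x,x')=1+x\wedge x'$, so that
$H_{\infty,\gamma}\le2+\gamma^{-1/2}$ \citep[Example~6]{care}. By
Lemma~\ref{lem:leverage} with $\gamma=1/n$, we have
$\hat r(\omega)\le(\omega^2+6\sqrt n)/n$ with probability at least
$1-4n^2e^{-c\sqrt n}$. The remainder therefore stays of order $(D+s^2)/n$ for
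$\|f_0\|_\cH$ as large as $n^{1/4}$. It is also of this order for every $f_0$
that is H\"older continuous with exponent $2/3$. Indeed, the linear interpolant
$h$ of such an $f_0$ on $\lceil n^{3/4}\rceil$ equal intervals has
$\|h\|_\infty\le B$, $\|f_0-h\|_\infty=O(n^{-1/2})$ and $\|h\|_\cH=O(n^{1/4})$.
\end{example}

\subsection{Aggregating kernel and external estimators}

We recall the candidates of \citet{care}. Let $\ell_n$ be the negative log
partial likelihood of an independent training sample of size $n$, in the
normalisation
$\ell_n(f)=n^{-1}\sum_iN_i'(1)\{\log(n^{-1}\sum_jR_j'(T_i')e^{f(X_j')})-f(X_i')\}$,
where primes indicate training data. The kernel estimator $\hat f_{n,\gamma}$
minimises $\ell_n(f)+\gamma\|f\|_\cH^2$ over those $f\in\cH$ with mean zero on
the training sample. The external estimators, which we treat as fixed, are
bounded by $M$. Centring them on the training sample gives functions
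$(\tilde f_m)_{m\in\cM}$ bounded by $2M$. Take finite sets
$\Gamma\subseteq[n^{-\xi},n^\xi]$, where $\xi\ge1$, and
$\Theta\subseteq\{\theta\in[0,1]^\cM:\sum_m\theta_m\le1\}$. With
$\alpha_\theta:=1-\sum_m\theta_m$, define
\[
  \check f_{\gamma,\theta}:=\alpha_\theta\hat f_{n,\gamma}
  +\sum_{m\in\cM}\theta_m\tilde f_m,\qquad
  \cE:=\min_{(\gamma,\theta)\in\Gamma\times\Theta}
  \|\check f_{\gamma,\theta}-f_0\|_{L_2}^2.
\]
CARE selects the $\check f_{\gamma,\theta}$ with the largest validation partial
likelihood.

Without \eqref{eq:side} the kernel estimators may be very large, so we truncate
them. Round $\gamma$ up to $\gamma'$ and $\alpha_\theta$ down to $\alpha'_\theta$,
both multiples of $n^{-3\xi}$. Given $B_0\ge1$, let $[\,\cdot\,]_*$ denote
truncation at $\pm(B_0+2M)$, and apply our procedure with
\begin{equation}\label{eq:Fcare}
  \cF:=\Bigl\{[\alpha'_\theta\hat f_{n,\gamma'}]_*
  +\sum_{m\in\cM}\theta_m\tilde f_m:(\gamma,\theta)\in\Gamma\times\Theta\Bigr\},
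  \qquad B:=B_0+4M.
\end{equation}
The benchmark $\cE$ still refers to the original combinations. Suppose that each
$\theta\in\Theta$ has at most $\varsigma\in[|\cM|]$ non-zero entries, and put
$D_\Theta:=\varsigma\log(e|\cM|/\varsigma)\le|\cM|$.

\begin{theorem}[Sharp model upgrading]\label{thm:care}
Let $\hat f$ be computed from \eqref{eq:Fcare}.

(a) Suppose that $\|f_0\|_\infty\le B_0$. There exists $C_0>0$, depending only on
$B_0$, $M$, $\Lambda$, $q_1$, $K$ and $\xi$, such that for every $s\ge1$, with
probability at least $1-e^{-s^2}$,
\[
  \|\hat f-f_0\|_{L_2}^2\le\cE+C_0\Bigl\{\frac{s^2+D_\Theta+\log n}{n}
  +\min\bigl(\cE,\hat r(\|f_0\|_\cH)^2\bigr)\Bigr\},
\]
where the minimum is read as $\cE$ if $f_0\notin\cH$.

(b) Make the standing assumptions of \citet{care}, which include
$f_0,1_\cX\in\cH$, and use the data-driven value
$B_0:=1+\|\hat f_{n,\gamma^+}\|_\infty$. There exists $C_0>0$, depending only on
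$\|f_0\|_\cH$, $\|1_\cX\|_\cH$, $M$, $\Lambda$, $q_1$, $K$ and $\xi$, such that if
\eqref{eq:side} holds, then with probability at least $1-e^{-s^2}$,
\[
  \|\hat f-f_0\|_{L_2}^2\le\cE+C_0\,\frac{s^2+D_\Theta+\log n}{n}.
\]
\end{theorem}

Part~(b) has the hypotheses of \eqref{eq:old} and needs no prior information
about $f_0$. Whenever $\cE$ dominates the remainder, the error of $\hat f$ is at
most $1+o(1)$ times that of the best combination. If the aim is only to match
the best single model, then $\varsigma=1$ and $D_\Theta=\log(e|\cM|)$. If the
kernel estimators are uniformly bounded, Theorem~\ref{thm:main} applies directly
to the $\check f_{\gamma,\theta}$, and $\log n$ becomes $\log|\Gamma|$.

The change of procedure cannot be avoided: CARE can lose an arbitrarily large
factor relative to the kernel estimator alone.

\begin{proposition}[CARE is not sharp]\label{prop:notsharp}
For each $q_1\in(0,1/20]$, there are a Cox model with two covariates, a linear
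kernel and a uniformly bounded sequence of external estimators with the
following property. Let $|\cM|=1$, $\Gamma=\{\gamma\}$ with $\gamma=n^{-1/4}$, and
let $\Theta\subseteq[0,1]$ be a fixed finite set containing $0$ and $1/2$. Then
\eqref{eq:side} holds for fixed $s$ and large $n$, and in probability
\[
  \sqrt n\,\|\hat f_{n,\gamma}-f_0\|_{L_2}^2\to c_1>0,\qquad
  \sqrt n\,\|\check f_{\mathrm{CARE}}-f_0\|_{L_2}^2\to c_2\ge\frac{c_1}{66q_1}.
\]
\end{proposition}

\subsection{Minimax lower bounds}

The \emph{excess risk} of an estimator $\bar f$ is
$\E\|\bar f-f_0\|_{L_2}^2-\min_{f\in\cF}\|f-f_0\|_{L_2}^2$. We allow $\bar f$ to
use $2n$ observations and to take any value in $L_2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In each of the following cases there are a law $P_X$, a kernel with $K=2$, a set
$\cF$ and a finite family of models satisfying \eqref{eq:bound} with $B=1$,
$\Lambda\in[1,2]$ and $q_1\ge e^{-3}$, with the stated properties.

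(a) Let $1\le d\le\sqrt n$. The candidates are convex combinations of $0$ and $d$
functions bounded by one, each $f_0$ lies in $\cF$ and has $\|f_0\|_\cH\le1$, and
every estimator has maximal excess risk at least $d/(100n)$.

(b) Let $r,m\in\N$ and $0<p\le\min\{1/2,c_rm^{r/(r+1)}/n\}$, where $c_r>0$ depends
only on $r$. There are two candidates, each $f_0$ has $\|f_0\|_{L_2}^2\le p$ and
$\|f_0\|_\cH^2\le m$, and every estimator has maximal excess risk at least $c_rp$.
\end{theorem}

Part~(a) adapts the bound of \citet{tsybakov} and shows that the term $d/n$ is
needed. Taking $m$ large in~(b) shows that the approximation error in
Theorem~\ref{thm:main} cannot be replaced by a quantity of smaller order. In
particular, boundedness of $f_0$ alone does not permit leading constant one with
a vanishing remainder. Taking $p$ maximal shows that the worst-case term
$K\|f_0\|_\cH^2/n$ cannot be improved to $(K\|f_0\|_\cH^2)^{1-\varepsilon}/n$ for
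any $\varepsilon>0$. We do not claim that $\hat r^2$ is optimal for each
individual kernel, or that the $\log n$ in Theorem~\ref{thm:care} is necessary.

\section{Implementation details}\label{sec:comp}

The quadratic term in \eqref{eq:bal2} makes the evaluation of $\Psi_l$ a
non-concave problem. The \emph{convex variant} of our procedure deletes this term
and replaces $\hat r(\omega)$ in \eqref{eq:rho} by $2\omega\sqrt{K/n}$. Then
$\rho$ is the minimum over $f\in\cF\cup\{0\}$ of the convex functions
\[
  u\mapsto\min_{x\in\R^n,\,t\in\R}
  \bigl\{\|u-\bbf-\bK^{1/2}x-t\one\|_2+2\sqrt K\|x\|_2\bigr\}.
\]
A value and a subgradient of $\Psi_l$ are obtained from $O(|\cF|^4)$ concave
maximisations, and \eqref{eq:psi} splits into at most $|\cF|+1$ convex problems.
There are at most $n+1$ distinct risk sets, and $|\cF|\le|\Gamma||\Theta|$ in
\eqref{eq:Fcare}. This remains far more expensive than CARE, and we have not
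evaluated the universal constant $A_0$.

\begin{proposition}[Convex variant]\label{prop:convex}
Theorems~\ref{thm:main} and~\ref{thm:care} hold for the convex variant with
$\hat r(\omega)^2$ replaced by $K\omega^2/n$. In particular, it satisfies
\eqref{eq:new}.
\end{proposition}

\appendix

\section{Proofs and technical details}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:leverage}]
The first claims follow from $\bP_\gamma\preceq\bK/(n\gamma)$ and optimisation
over $\gamma$. For the last, we use \citet[Lemma~1]{oliveira}: if
$\phi_1,\ldots,\phi_n$ are independent and identically distributed with
$\|\phi_1\|^2\le H$ and $\|\E\,\phi_1\otimes\phi_1\|\le1$, then their empirical
second moment operator is within $1/2$ of its mean in operator norm with
probability at least $1-4n^2e^{-cn/H}$. The bound is dimension-free, so extends
to separable Hilbert spaces. Apply it in $(\cH,\|\cdot\|_{\cH_\gamma})$ to the
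representers of evaluation at the $X_i$, with $H=H_{\infty,\gamma}$. This gives
$P_n(h^2)+\gamma\|h\|_\cH^2\ge\|h\|_{\cH_\gamma}^2/2$ for all $h\in\cH$, so
\[
  n(\bP_\gamma)_{ii}=\sup_{h\ne0}\frac{h(X_i)^2}{P_n(h^2)+\gamma\|h\|_\cH^2}
  \le2H_{\infty,\gamma}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}

\subsubsection{Sub-Gaussian bounds}

Call a random vector $\zeta\in\R^n$ \emph{sub-Gaussian} if
$\E(e^{\ip z\zeta}\mid\bX)\le e^{\|z\|_2^2/2}$ for all $z\in\R^n$. Its coordinates
may be dependent. Let $G$ be standard Gaussian in $\R^n$. By Talagrand's
comparison theorem, for bounded $\cT\subseteq\R^n$ determined by $\bX$ and for
$s\ge1$, with probability at least $1-e^{-s^2}$,
\begin{equation}\label{eq:talagrand}
  \sup_{z\in\cT}|\ip z\zeta|
  \le C\Bigl(\E_G\sup_{z\in\cT}|\ip zG|+s\sup_{z\in\cT}\|z\|_2\Bigr).
\end{equation}
This combines the majorising measure theorem with the tail bound for generic
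chaining; see \citet[Sections~8.5--8.6]{vershynin} and
\citet[Theorem~3.2]{dirksen}. We also use the following consequence of Gaussian
concentration: if $W_1,\ldots,W_N$ are $\eta$-Lipschitz functions of $G$, then
\begin{equation}\label{eq:gaussmax}
  \E\max_{i\in[N]}W_i\le\max_{i\in[N]}\E W_i+\eta\sqrt{2\log N}.
\end{equation}

In the filtration generated by $\bX$ and the observed event and censoring
histories, the processes
$Z_i(t):=N_i(t)-\int_0^tR_i(t')e^{f_0(X_i)}\lambda_0(t')\dd t'$ are martingales
\citep[Theorem~1.3.1]{fleming}. The next lemma is a counting process form of a
known self-normalised bound \citep[cf.][]{delyon}.

\begin{lemma}[Martingale integrals]\label{lem:mg}
Let $g_i$ be predictable with $|g_i|\le\alpha_i$, where $\alpha_i$ is determined
by $\bX$. Then
\[
  \E\Bigl\{\exp\Bigl(\sum_i\int_0^1g_i\dd Z_i\Bigr)\Bigm|\bX\Bigr\}
  \le\exp\Bigl\{\frac12\sum_i\alpha_i^2\bigl(1+\Lambda e^{f_0(X_i)}\bigr)\Bigr\}.
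\]
\end{lemma}

\begin{proof}
Let $\bar N_i:=N_i-Z_i$ and $\tilde g_i:=g_i-g_i^2/2$. The $N_i$ have continuous
compensators and almost surely no common jumps. Hence
$\exp\{\sum_i\int_0^t\tilde g_i\dd N_i-\sum_i\int_0^t(e^{\tilde g_i}-1)\dd\bar N_i\}$
is the stochastic exponential of $\sum_i\int(e^{\tilde g_i}-1)\dd Z_i$. It is a
non-negative local martingale, so has conditional mean at most one. Since
$e^{x-x^2/2}-1\le x+x^2/2$ for all real $x$, its exponent at $t=1$ is at least
$\sum_i\int_0^1g_i\dd Z_i-\frac12\sum_i\int_0^1g_i^2\dd(N_i+\bar N_i)$. Finally,
$N_i(1)+\bar N_i(1)\le1+\Lambda e^{f_0(X_i)}$.
\end{proof}

Our main technical tool is an offset bound, in the sense of \citet{liang}. The
contributions of the candidates, the confidence level and the kernel enter it
additively.

\begin{lemma}[Uniform offset bound]\label{lem:uniform}
There is a universal constant $A_0\ge1$ with the following property. Let $\zeta$
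be sub-Gaussian, $\varepsilon\in(0,1]$ and $s\ge1$. With probability at least
$1-e^{-s^2}$, for all $v\in\cV$ and $u,u'\in\cU$,
\[
  |\ip{ve^{u'-u}}{\zeta}|\le aA_0\bigl\{b\sqrt D+s+\Omega(u,u')\bigr\},\qquad
  \Omega(u,u'):=\frac{\varepsilon\|u'-u\|_2^2}{\sqrt n}
  +\frac{\rho(u)+\rho(u')}{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Condition on $\bX$. For $j\in\N$, let
$\cD_j:=\{u'-u:u,u'\in\cU,\ \Omega(u,u')<j\}$. This set contains $0$ and lies in
$[-2b,2b]^n$.

\emph{Step 1: a linear process.} We claim that for every $z\in\R^n$,
\begin{equation}\label{eq:linear}
  \E\sup_{\delta\in\cD_j}\ip{z\delta}{G}\le C\|z\|_2(b\sqrt D+j).
\end{equation}
Each $\delta\in\cD_j$ satisfies $\|\delta\|_2^2\le j\sqrt n/\varepsilon$. By
\eqref{eq:rho} it can be written as $\delta=g+\bh+x$, where $g$ lies in one of
$L^2$ fixed subspaces of $\R^n$ of dimension at most $2d+1$,
$\|x\|_2\le j\varepsilon$, and $\|h\|_\cH\le2\omega$ for some $\omega$ with
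$\sqrt n\,\hat r(\omega)<j\varepsilon$. The set of $\delta$ admitting such a
representation increases with $\omega$, so by monotone convergence we may fix
$\omega$. By \eqref{eq:gaussmax} we may also fix the subspace, at a cost of
$4b\|z\|_2\sqrt{\log L}$.

Choose $\gamma$ so that $\ell:=\hat H_\gamma/n$ satisfies
$\gamma\omega^2+\ell\le j\varepsilon/\sqrt n$. With $\bP:=\bP_\gamma$ and
$\bQ:=\bI-\bP$,
\[
  \delta=\bQ g+\delta',\qquad\delta':=\bP\delta+\bQ\bh+\bQ x.
\]
For any matrix $\bS$, the Cauchy--Schwarz and Jensen inequalities give
\[
  \E\sup_{\|x'\|_2\le1}\ip{z(\bS x')}{G}\le\|z\|_2\max_i(\bS\bS^\T)_{ii}^{1/2}.
\]
We have $\bh=\bK^{1/2}x'$ for some $x'$ with $\|x'\|_2\le2\omega$. Moreover,
$\bP^2\preceq\bP$, $\bQ\bK\bQ=n\gamma\bP\bQ\preceq n\gamma\bP$ and
$\bQ^2\preceq\bI$, and the diagonal entries of $\bP$ are at most $\ell$. Therefore
\begin{equation}\label{eq:three}
  \E\sup\ip{z\delta'}{G}\le\|z\|_2\bigl\{(j\ell\sqrt n/\varepsilon)^{1/2}
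  +2\omega(n\gamma\ell)^{1/2}+j\varepsilon\bigr\}\le3j\|z\|_2.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the space of vectors $z(\bQ g)$,
which has dimension at most $2d+1$. Then
$\ip{z\delta}G=\ip{z\delta}{\Pi G}+\ip{z\delta'}{G-\Pi G}$. The first term is at
most $2b\|z\|_2\|\Pi G\|_2$, whose mean is at most $2b\|z\|_2\sqrt{2d+1}$. Since
$\Pi G$ is centred and independent of $G-\Pi G$, Jensen's inequality bounds the
expected supremum of the second term by \eqref{eq:three}. This proves
\eqref{eq:linear}.

\emph{Step 2: chaining over directions.} Define the random seminorm
$W(z):=a^{-1}\sup_{\delta\in\cD_j}|\ip{ze^\delta}{G}|$. On $[-2b,2b]$, the map
$t\mapsto e^t/a$ is $1$-Lipschitz and bounded by one. By the Sudakov--Fernique
inequality, the symmetry of $G$ and the fact that $0\in\cD_j$,
\[
  \E W(z)\le\|z\|_2+2\,\E\sup_{\delta\in\cD_j}\ip{z\delta}G
  \le C\|z\|_2(b\sqrt D+j).
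\]
Also, $W(z)$ is a $\|z\|_2$-Lipschitz function of $G$. The set
$\cV\setminus\{v_0\}$ lies in the image of the unit spheres of $L^2$ spaces of
dimension at most $2d$ under the $1$-Lipschitz map $x\mapsto v_0+x_+$. So for
$i\in\N$, $\cV$ has a $2^{-i}$-net of log-cardinality at most $CiD$. Let
$v^{(i)}$ be a point of this net nearest to $v$, and $v^{(0)}:=v_0$. Then
$\|v^{(i)}-v^{(i-1)}\|_2\le3\cdot2^{-i}$ and
$W(v)\le W(v_0)+\sum_{i\ge1}W(v^{(i)}-v^{(i-1)})$. By \eqref{eq:gaussmax},
\[
  \E\max_{v\in\cV}W(v)\le C\sum_{i\ge0}2^{-i}\bigl(b\sqrt D+j+\sqrt{iD}\bigr)
  \le C(b\sqrt D+j).
\]

\emph{Step 3: peeling.} Apply \eqref{eq:talagrand} to
$\{a^{-1}ve^\delta:v\in\cV,\delta\in\cD_j\}$, whose elements have norm at most
$2$, with $s^2+j$ in place of $s^2$. As $\sum_{j\ge1}e^{-j}<1$, with probability
at least $1-e^{-s^2}$ we have $|\ip{ve^\delta}\zeta|\le Ca(b\sqrt D+s+j)$ for all
$j\in\N$, $v\in\cV$ and $\delta\in\cD_j$. Now take
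$j=\lfloor\Omega(u,u')\rfloor+1$.
\end{proof}

\subsubsection{Accuracy of the pseudo-responses}

In this subsection and the next, $C_0$ denotes a quantity that depends only on
$B$, $\Lambda$ and $q_1$, is non-decreasing in $B$, and may change between
appearances.

\begin{proposition}[Directional accuracy]\label{prop:pseudo}
Let $1\le s\le\sqrt{n/C_0}$ and $\tau:=\sqrt D+s+\rho(\bbf_0)$. With probability
at least $1-6e^{-s^2}$,
\[
  |\ip{\bbf-\bbf'}{y-\bbf_0}|\le C_0\tau\|\bbf-\bbf'\|_2
  \qquad\text{for all }f,f'\in\cF.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the scale.} By a Chernoff bound, $\sum_jR_j(1)\ge nq_1/2$ with
probability at least $1-e^{-nq_1/8}$. On this event the Nelson--Aalen estimator
is the sum of its compensator, which lies in $[e^{-B}\Lambda,e^B\Lambda]$, and
\[
  \sum_i\int_0^1\Bigl\{\frac{nq_1}2\vee\sum_jR_j(t)\Bigr\}^{-1}\dd Z_i(t).
\]
By Lemma~\ref{lem:mg}, this sum is at most $e^{-B}\Lambda/2$ in absolute value
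with probability at least $1-2e^{-n/C_0}$. Hence
$|\log(\Lambda/\hat\Lambda)|\le B+1$ with probability at least $1-3e^{-s^2}$. On
this event,
\[
  \mu:=\bbf_0+\log(\Lambda/\hat\Lambda)\one\in\cU,\qquad
  \sigma:=1+e^B/\Lambda\le\hat\sigma\le C_0.
\]
Note that $\rho(\mu)=\rho(\bbf_0)$.

\emph{Step 2: the noise.} Define
\[
  \bar w^l:=\frac1\Lambda\int_0^1w^l(t)\lambda_0(t)\dd t,\qquad
  \zeta^l_i:=\frac{e^{-f_0(X_i)}}{\Lambda}\int_0^1w^l_i(t)\dd Z_i(t).
\]
Since $w^l(t)R(t)=w^l(t)$, we have $Y^l=e^\mu(\bar w^l+\zeta^l)$. By convexity and
\eqref{eq:monotone}, $\Psi_l(\bar w^l)\le\beta_l$. By Lemma~\ref{lem:mg},
$\zeta^l/\sigma$ is sub-Gaussian. Apply Lemma~\ref{lem:uniform} to it with
$\varepsilon=\kappa_l/(4a^2A_0\sigma)$ and with $s^2+l$ in place of $s^2$. With
probability at least $1-e^{-s^2}$, for all $l$, $v\in\cV$ and $u,u'\in\cU$,
\begin{equation}\label{eq:noise}
  |\ip{ve^{u'-u}}{\zeta^l}|\le t_l+\frac{\kappa_l\|u'-u\|_2^2}{4a\sqrt n}
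  +\frac{A\sigma^2}{\kappa_l}\{\rho(u)+\rho(u')\},
\end{equation}
where $t_l:=\sigma aA_0(b\sqrt D+s+\sqrt l)$. Taking $u=u'=0$ gives
$|\ip v{\zeta^l}|\le t_l$.

\emph{Step 3: the variational problems.} For $u\in\cU$, put $\delta:=\mu-u$. The
objective in \eqref{eq:psi} equals
\[
  \kappa_l\ip v\mu+\ip{v}{\bar w^le^\delta-\kappa_l(\one+\delta)}
  +\ip{ve^\delta}{\zeta^l}+\frac{2A\hat\sigma^2}{\kappa_l}\rho(u).
\]
For a lower bound, apply \eqref{eq:bal2} to the second term and
\eqref{eq:noise} to the third, both with $u'=\mu$. The terms in
$\|\delta\|_2^2$ cancel, and those in $\rho(u)$ have a non-negative sum because
$1+\sigma^2\le2\hat\sigma^2$. For an upper bound on the minimum, take $u=\mu$ and
use \eqref{eq:bal1}. Together these give, for all $l$ and $v\in\cV$,
\[
  |\hat\psi_l(v)-\kappa_l\ip v\mu|
  \le\beta_l+t_l+\frac{2A\hat\sigma^2}{\kappa_l}\rho(\bbf_0).
\]
As $\kappa_l\sqrt l\le1$, the criterion in \eqref{eq:lp} is at most $C_0\tau$ at
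$\mu$, and hence also at $\hat\mu$. By the triangle inequality,
\begin{equation}\label{eq:alllevels}
  \kappa_l^2|\ip v{\hat\mu-\mu}|\le C_0\tau+2\kappa_l\beta_l
  \qquad\text{for all }l\text{ and }v\in\cV.
\end{equation}

\emph{Step 4: a balanced level.} Let $l\ge1$ be minimal with $\kappa_l\le q_1$, so
that $\kappa_l\ge q_1/2$. The restriction on $s$ lets us assume $n\ge1/q_1$, so
this level is used by the procedure. The vector $w$ with
$w_i:=\kappa_lR_i(1)/q(X_i,1)$ satisfies $0\le w\le R(1)$, whence
$\beta_l\le\Psi_l(w)$. Given $\bX$, the coordinates of $\zeta:=w-\kappa_l\one$ are
independent, centred and lie in an interval of length one, so $\zeta$ is
sub-Gaussian. Since $v\ge v_0$ and $e^t-1-t\ge t^2/(2a)$ on $[-2b,2b]$, for
$\delta=u'-u$ we have
\[
  \ip v{we^\delta-\kappa_l(\one+\delta)}
  =\kappa_l\ip v{e^\delta-\one-\delta}+\ip{ve^\delta}\zeta
  \ge\frac{\kappa_l\|\delta\|_2^2}{2a\sqrt n}-|\ip{ve^\delta}\zeta|.
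\]
Apply Lemma~\ref{lem:uniform} with $\varepsilon=\kappa_l/(4a^2A_0)$. With
probability at least $1-e^{-s^2}$, \eqref{eq:bal2} then holds with
$\beta=aA_0(b\sqrt D+s)$, and so does \eqref{eq:bal1}, on taking $u=u'=0$. Thus
$\beta_l\le C_0\tau$, and \eqref{eq:alllevels} yields
$\max_{v\in\cV}|\ip v{\hat\mu-\mu}|\le C_0\tau$.

\emph{Step 5: centring.} Since $P_X(f_0)=0$, Hoeffding's inequality gives
$|\ip{v_0}{\bbf_0}|\le2Bs$ with probability at least $1-e^{-s^2}$. The result
follows from the identities
\[
  y-\bbf_0=\hat\mu-\mu-\ip{v_0}{\hat\mu-\mu+\bbf_0}v_0,\qquad
  \bbf-\bbf'=\|\bbf-\bbf'\|_2\,(v_{f,f'}-v_{f',f}).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We pass from empirical to population norms by the rescaling argument of
\citet{bartlett}.

\begin{lemma}[Comparison of norms]\label{lem:norms}
Let $\cG$ be a finite set of functions bounded by $4B$ that lies in a union of
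$L^2$ spaces of dimension at most $2d+1$, and let $\|z\|_\infty\le2B$. For
$s\ge1$, put $\eta^2:=C_1B^2(D+s^2)/n$, where $C_1$ is a sufficiently large
universal constant. With probability at least $1-e^{-s^2}$, for all $g\in\cG$,
\[
  |(P_n-P_X)(g^2)|\vee|(P_n-P_X)(gz)|\le(\|g\|_{L_2}^2+\eta^2)/13.
\]
\end{lemma}

\begin{proof}
Replace each $g$ by $g'=(1\wedge\eta/\|g\|_{L_2})g$. Undoing this scaling
multiplies either deviation by at most $1\vee\|g\|_{L_2}^2/\eta^2$, so it suffices
to bound the deviations for $g'$ by $\eta^2/13$. Within one space, expansion in
an orthonormal basis bounds the Rademacher average of the $g'$ by
$\eta\sqrt{(2d+1)/n}$. By symmetrisation and contraction, both maximal deviations
then have mean at most $CB\eta\sqrt{d/n}$. The functions $g'^2$ and $g'z$ are
bounded by $16B^2$ and have variance at most $16B^2\eta^2$. Bousquet's inequality
\citep[Theorem~12.5]{boucheron} and a union bound over the spaces give the bound
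$C\{B\eta\sqrt{(D+s^2)/n}+B^2(D+s^2)/n\}$ with the stated probability. This is at
most $\eta^2/13$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to obtain failure probability $8e^{-s^2}$, since we may then replace
$s$ by $2s$. As $\|\hat f-f_0\|_{L_2}^2\le4B^2$, we may assume that $s$ is in the
range of Proposition~\ref{prop:pseudo}. Let $f^\star$ minimise $\|f-f_0\|_{L_2}$
over $\cF$, and put $z:=f^\star-f_0$, $g_f:=f-f^\star$ and
\[
  \hat g:=\sum_f\hat\pi_fg_f,\qquad V_n:=\sum_f\hat\pi_fP_n(g_f^2),\qquad
  V:=\sum_f\hat\pi_fP_X(g_f^2).
\]
We must bound $\|\hat f-f_0\|_{L_2}^2-\|f^\star-f_0\|_{L_2}^2=P_X(\hat g^2+2\hat gz)$.

The objective in \eqref{eq:Q} equals
$\|y-\bbf_\pi\|_2^2+\frac12\sum_f\pi_f\|\bbf-\bbf_\pi\|_2^2$. It is also the sum of
$\frac12\|y-\bbf_\pi\|_2^2$ and a linear function of $\pi$. By first-order
optimality, its value at the point mass on $f^\star$ exceeds its minimum by at
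least $\frac12\|\bbf^\star-\hat\bbf\|_2^2$. Hence
$\|y-\hat\bbf\|_2^2\le\|y-\bbf^\star\|_2^2-nV_n/2$. Expanding the squares and
applying Proposition~\ref{prop:pseudo} and Jensen's inequality,
\begin{equation}\label{eq:empirical}
  P_n(\hat g^2+2\hat gz)\le\frac2n\ip{\hat\bbf-\bbf^\star}{y-\bbf_0}-\frac{V_n}2
  \le2C_0\tau\sqrt{\frac{V_n}n}-\frac{V_n}2
  \le\frac{4C_0^2\tau^2}{n}-\frac{V_n}4.
\end{equation}
Now apply Lemma~\ref{lem:norms} to $\cG=\{g_f\pm g_{f'}:f,f'\in\cF\}$, which
contains every $g_f$. By polarisation,
$|(P_n-P_X)(g_fg_{f'})|\le(\|g_f\|_{L_2}^2+\|g_{f'}\|_{L_2}^2+\eta^2)/26$.
Averaging with respect to $\hat\pi$ shows that each of $|(P_n-P_X)(\hat g^2)|$,
$|(P_n-P_X)(\hat gz)|$ and $|V_n-V|$ is at most $(V+\eta^2)/13$. So by
\eqref{eq:empirical},
\[
  P_X(\hat g^2+2\hat gz)\le\frac{4C_0^2\tau^2}n-\frac V4
  +\Bigl(1+2+\frac14\Bigr)\frac{V+\eta^2}{13}
  =\frac{4C_0^2\tau^2}n+\frac{\eta^2}4.
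\]
Finally,
$\rho(\bbf_0)\le\|\bbf_0-\bbf_1-\bh\|_2+\sqrt n\,\hat r(\|h\|_\cH)$. As
$\|f_0-f_1-h\|_\infty\le4B$, Bernstein's inequality gives
$\|\bbf_0-\bbf_1-\bh\|_2^2\le2n\|f_0-f_1-h\|_{L_2}^2+CB^2s^2$ with probability at
least $1-e^{-s^2}$. Substituting into the definition of $\tau$ completes the
proof.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:care} and
Proposition~\ref{prop:notsharp}}

\begin{proof}[Proof of Theorem~\ref{thm:care}]
(a) Condition on the training data. We control the rounding as in \citet{care}.
Since $\ell_n\ge-\log n$ and $\ell_n(0)\le0$, we have
$\|\hat f_{n,\gamma}\|_\cH^2\le(\log n)/\gamma$. The first-order conditions and
the convexity of $\ell_n$ give
$\ip{\gamma\hat f_{n,\gamma}-\gamma'\hat f_{n,\gamma'}}
{\hat f_{n,\gamma}-\hat f_{n,\gamma'}}_\cH\le0$, so
$\|\hat f_{n,\gamma}-\hat f_{n,\gamma'}\|_\cH
\le(1-\gamma/\gamma')\|\hat f_{n,\gamma}\|_\cH$. Thus
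\[
  \|\alpha'_\theta\hat f_{n,\gamma'}-\alpha_\theta\hat f_{n,\gamma}\|_\infty
  \le\sqrt K(n^{-2\xi}+n^{-3\xi})\sqrt{n^\xi\log n}\le2\sqrt K/n.
\]
Since $|f_0-\sum_m\theta_m\tilde f_m|\le B_0+2M$, truncating
$\alpha_\theta\hat f_{n,\gamma}$ does not increase
$|\check f_{\gamma,\theta}-f_0|$ at any point. Truncation is $1$-Lipschitz, and
the truncated combinations are within $2B$ of $f_0$. Therefore
$\min_{f\in\cF}\|f-f_0\|_{L_2}^2\le\cE+8B\sqrt K/n$.

Fixing $\gamma'$, $\alpha'_\theta$ and a set of $\varsigma$ indices containing the
support of $\theta$ confines a candidate to a space of dimension at most
$\varsigma+1$. We may thus take $L\le4n^{7\xi}\binom{|\cM|}{\varsigma}$, so that
$D\le C(D_\Theta+\xi\log n)$. Apply Theorem~\ref{thm:main}, with $2s$ in place of
$s$, to $(f_1,h)=(f^\star,0)$ and, if $f_0\in\cH$, to $(f_1,h)=(0,f_0)$.

(b) Write $\gamma=\gamma^+$ and $H=H_{\infty,\gamma}\le H_{\infty,\gamma^-}$. We use
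Theorem~4 of \citet{care}, with their effective dimension bounded by $H$. It
provides $C_2$, depending only on $\|f_0\|_\cH$, $\|1_\cX\|_\cH$, $\Lambda$, $q_1$
and $K$, such that if $\gamma H\le1/C_2$ and $1\le2s\le\sqrt n/(C_2H)$, then with
probability at least $1-e^{-4s^2}$,
\[
  \|\hat f_{n,\gamma}-f_0\|_{\cH_\gamma}
  \le C_2\bigl\{(\sqrt H+2s)/\sqrt n+\sqrt\gamma\bigr\}.
\]
The definition of $H$ gives $1\le H(1+\gamma\|1_\cX\|_\cH^2)$, so $H\ge1/2$ when
$C_0$ in \eqref{eq:side} is large. Hence, for large $C_0$,
\[
  \|\hat f_{n,\gamma}-f_0\|_\infty\le\sqrt H\,\|\hat f_{n,\gamma}-f_0\|_{\cH_\gamma}
  \le C_2\bigl(4sH/\sqrt n+\sqrt{\gamma H}\bigr)\le1.
\]
On this event, which depends only on the training data,
$\|f_0\|_\infty\le B_0\le2+\sqrt K\|f_0\|_\cH$. The constant in~(a) is
non-decreasing in $B_0$, so the claim follows from~(a) with $2s$ in place of $s$
and Lemma~\ref{lem:leverage}.
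\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:notsharp}]
Let $X$ be uniform on $\{\pm e_1,\pm e_2\}\subseteq\R^2$, where $e_1,e_2$ are the
standard basis vectors. Take $k(x,x')=1+x^\T x'$, $f_0(x)=x_1$ and
$\lambda_0(t)=8(t-1/2)_+$, so that $\Lambda=1$. Put $p:=eq_1$. If $X=\pm e_1$, let
$T_{\rm C}=2$. Otherwise let $T_{\rm C}=2$ with probability $p$ and
$T_{\rm C}=1/4$ with probability $1-p$. Then
$\inf_xq(x,1)=\min(e^{-e},p/e)=q_1$. As $H_{\infty,\gamma}\le4$, \eqref{eq:side}
holds eventually.

Let $\nu_t(x):=q(x,t)e^{x_1}/4$ and let $\bar x_t$ be the $\nu_t$-weighted mean of
$x$. The Cox information matrix is
$\bJ=\int_0^1\sum_x\nu_t(x)(x-\bar x_t)(x-\bar x_t)^\T\lambda_0(t)\dd t$. By
symmetry in $x_2$ it is diagonal, with entries $J_1$ and $J_2$. We have
$0<J_2\le p/2$. Since $\nu_t(\pm e_1)\ge e^{1-e}/4$, we also have
$J_1\ge e^{1-e}/2>1/12$.

Regard $\ell_n$ as a function of the coefficient vector. By \citet{andersen}, its
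gradient at $e_1$ is $O_\P(n^{-1/2})=o_\P(\gamma)$ and its Hessian converges to
$\bJ$ on shrinking neighbourhoods of $e_1$. Hence
\begin{equation}\label{eq:lan}
  \gamma^{-2}\{\ell_n(e_1+\gamma z)-\ell_n(e_1)\}\to z^\T\bJ z/2
\end{equation}
in probability, locally uniformly in $z\in\R^2$, and likewise for the validation
likelihood. On the same scale the penalty contributes $2z_1$ in the limit.
Minimisers of convex random functions converge to the unique minimiser of the
limit \citep{hjort}, and centring changes each function by $o_\P(\gamma)$. Thus
$\gamma^{-1}(\hat f_{n,\gamma}-f_0)(x)\to-\alpha x_1$, where $\alpha:=2/J_1$.

Take the external estimator $x\mapsto x_1+\gamma\alpha(J_1/J_2)^{1/2}x_2$. By
\eqref{eq:lan}, the rescaled validation criterion at $\theta$ converges to
$J_1\alpha^2\{(1-\theta)^2+\theta^2\}/2$. So CARE selects $\theta=1/2$ with
probability tending to one. On the other hand,
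\[
  \sqrt n\,\|\check f_{\gamma,\theta}-f_0\|_{L_2}^2
  \to\alpha^2\{(1-\theta)^2+\theta^2J_1/J_2\}/2.
\]
Therefore $c_1=\alpha^2/2$ and $c_2/c_1=(1+J_1/J_2)/4>1/(24p)>1/(66q_1)$.
\end{proof}

\subsubsection{Proof of the minimax lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the two-point inequality: for laws $Q_0,Q_1$, points $g_0,g_1$ in a
Hilbert space and any estimator $\bar g$,
\begin{equation}\label{eq:twopoint}
  \frac12\sum_{j=0}^1\E_{Q_j}\|\bar g-g_j\|^2
  \ge\frac14\|g_0-g_1\|^2\{1-\mathrm{TV}(Q_0,Q_1)\}.
\end{equation}

(a) Let $X$ be uniform on $\{-1,1\}^d$, $k(x,x')=1+x^\T x'/d$, $\lambda_0\equiv1$
and $T_{\rm C}=2$. With $\varepsilon:=1/(4\sqrt n)$, let $\cF$ consist of the
functions $\varepsilon\sum_{j\in S}x_j$ for $S\subseteq[d]$, and let $f_0$ range
over $\cF$. Both $\|f_0\|_\infty$ and $\|f_0\|_\cH$ are at most
$d\varepsilon\le1/4$. If two sets $S$ differ in one element, the
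Kullback--Leibler divergence between the samples is at most
$2n(e^\varepsilon-1-\varepsilon)\le1/8$, even without censoring. Their total
variation distance is then at most $1/4$. Apply \eqref{eq:twopoint} to each
coefficient $\ip{\bar f}{x_j}_{L_2}$ and average over $S$. By Bessel's inequality,
the average risk is at least $3d\varepsilon^2/16\ge d/(100n)$.

(b) We combine the hidden heterogeneity of \citet{robins} with moment matching,
as in \citet{lns}. Let $\cX=\{0,\ldots,m\}$, with mass $p/m$ at each $x\in[m]$ and
mass $1-p$ at $0$, and let $k(x,x')=1+\mathbbm 1\{x=x'\}$. Take
$\vartheta_1,\ldots,\vartheta_m\in[1,2]$ and $\vartheta_0=1$. Given $X=x$, let
$T_{\rm S}$ and $T_{\rm C}$ be independent exponential variables with rates
$\vartheta_x$ and $3-\vartheta_x$. Then $q_1=e^{-3}$,
$f_0=\log\vartheta-P_X(\log\vartheta)$ and $\Lambda\in[1,2]$. Moreover,
$\|f_0\|_\infty\le1$, $\|f_0\|_{L_2}^2\le p$ and
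$\|f_0\|_\cH^2\le(m+1)\log^22\le m$.

For $j\in\{0,1\}$, let $\Pi_j$ put mass $2^{-r}\binom{r+1}{i}$ at $1+i/(r+1)$ for
each $i\in\{0,\ldots,r+1\}$ with the parity of $j$. Integration against
$\Pi_0-\Pi_1$ is a multiple of a finite difference of order $r+1$. So $\Pi_0$ and
$\Pi_1$ share their first $r$ moments. The derivative of $\log$ of order $r+1$
never vanishes, so the numbers $\alpha_j:=\int\log\dd\Pi_j$ satisfy
$\Delta:=|\alpha_0-\alpha_1|\in(0,1)$. Put $c_r:=\Delta^2/160$ and
$\cF:=\{g_0,g_1\}$, where $g_j:=\alpha_j(\mathbbm 1_{[m]}-p)$. Then
$\|g_0-g_1\|_{L_2}^2\ge\Delta^2p/2$.

Draw $\vartheta_1,\ldots,\vartheta_m$ independently from $\Pi_j$. Write $\E_j$ for
the joint expectation and $Q_j$ for the law of the data. The conditional density
of $(T,I)$ is $\vartheta_xe^{-3t}$ or $(3-\vartheta_x)e^{-3t}$, so it is affine in
$\vartheta_x$. Hence $Q_0$ and $Q_1$ agree on the event that no $x\in[m]$ is
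observed more than $r$ times, and
\[
  \mathrm{TV}(Q_0,Q_1)\le m(2np/m)^{r+1}\le(2c_r)^{r+1}\le1/2.
\]
The function $f_0-g_j$ is the $P_X$-centred version of
$(\log\vartheta-\alpha_j)\mathbbm 1_{[m]}$. The posterior mean of the latter is
bounded by one and vanishes at unobserved points. Thus
$\bar e_j:=\E_j(f_0-g_j\mid\text{data})$ satisfies
$\E_j\|\bar e_j\|_{L_2}^2\le p\cdot2np/m\le2c_rp$. For any $\bar f$ with finite
risk,
\begin{align*}
  \E_j\bigl(\|\bar f-f_0\|_{L_2}^2-\|g_j-f_0\|_{L_2}^2\bigr)
  &=\E_j\bigl(\|\bar f-g_j\|_{L_2}^2-2\ip{\bar f-g_j}{\bar e_j}_{L_2}\bigr)\\
  &\ge\tfrac12\E_j\|\bar f-g_j\|_{L_2}^2-4c_rp.
\end{align*}
Averaging over $j$ and using \eqref{eq:twopoint}, the maximal excess risk is at
least $\Delta^2p/32-4c_rp=c_rp$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
In Step~1 of Lemma~\ref{lem:uniform} we now have $2\omega\sqrt K<j\varepsilon$.
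Take $\bP=0$ and $\bQ=\bI$. The diagonal entries of $\bK$ are at most $K$, so the
left side of \eqref{eq:three} is at most
$\|z\|_2(2\omega\sqrt K+j\varepsilon)\le2j\|z\|_2$. No bound on $\|\delta\|_2$ is
used, and hence the lemma holds, with the same $A_0$, after deleting the
quadratic term from $\Omega$. In the proof of Proposition~\ref{prop:pseudo}, the
quadratic terms are then absent from both \eqref{eq:bal2} and \eqref{eq:noise},
and Step~4 needs only $e^t\ge1+t$. The remaining arguments are unchanged.
\end{proof}

\end{document}
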